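# The $\mathcal H_2$ Cost of Closed-Loop Locality for Spatially-Invariant Systems without Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mathcal H_2$ state-feedback design for spatially-invariant plants on $\mathbb Z^d$ with finite-range coupling, when the closed loops must have band size $M$. Known bounds on the loss relative to centralized control do not cover undetectable problems such as consensus and platoons. We assume only a constant positive definite control weight and feasibility for some $M$. We prove that the loss is $\Lambda/M+o(1/M)$, where $\Lambda\ge0$ is an explicit integral of the group velocities of the modes left undamped by the centralized design. The loss is exponentially small if the imaginary spectrum of the Hamiltonian matrix does not depend on the spatial frequency. Otherwise, provided the disturbance excites every actuated direction, the loss has an algebraic lower bound determined by the complex zeros of a dispersion polynomial. This bound gives the exact order on chains, and in every dimension when there is one input per site. With a local error cost on a chain, the loss has order $M^{-2}$ for consensus and $M^{-3/2}$ for platoons.

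## I. Introduction

We consider state-feedback design for spatially-invariant systems in which the effect of each disturbance must stay within distance $M$ of the site where it enters. System Level Synthesis (SLS) makes this a convex problem [2], [3], and the resulting controller has a local implementation [4]. The problem for a fixed $M$ is solved in various settings in [1], [5]. To choose $M$, a designer must also know how the optimal cost $J_M$ approaches the centralized cost $J_\infty$.

Jensen and Bamieh [1] raised this question. They computed $J_1$ and $J_2$ for consensus, observed apparently exponential convergence for a platoon, and left the decay rates and their explanation open.

The available answers concern problems whose centralized optimum is uniformly exponentially stable. The optimal gain then decays in space [6], and its truncations are nearly optimal [7], [8]. The closest result is that of Zhou and Matias [9]. They bound the localized SLS loss exponentially, in discrete time on graphs of subexponential growth, under uniform detectability and a local deadbeat condition. Costs that penalize only relative errors typically violate detectability at zero spatial frequency [10]. The centralized closed loop then has poles on the imaginary axis, and its gain need not be smooth in the spatial frequency. To our knowledge, no general rate was known in this case.

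This paper has two main results. Both assume finite-range coupling, a constant positive definite control weight, and feasibility for some $M$.

1. The limit of $M(J_M-J_\infty)$ always exists, is finite, and is given by a formula (Theorem 4.1). Any lattice dimension and any number of states and inputs per site are allowed.
2. If the disturbance excites all actuated directions, we characterize when convergence is exponential. When it is not, we find its exact order for all chains and all single-input plants (Theorem 5.1).

In particular, the convergence observed in [1] is algebraic.

Sections II and III give notation and formulate the problem. Sections IV and V present the main results, and Section VI gives applications and counterexamples. The longer proofs are in the appendices.

## II. Notation & Preliminaries

A spatially-invariant system with kernel $\{G_n\}_{n\in\mathbb Z^d}$ has symbol $G(\xi)=\sum_nG_ne^{-in\cdot\xi}$ on the torus $\mathbb T^d$, whose measure is normalized to one. It has *band size* $M$ if $G_n=0$ for $|n|_\infty>M$.

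We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the $\mathcal H_2$ norm, normalized to equal the $L^2$ norm of the impulse response. We set
$$\operatorname{tail}_M(G)^2=\sum_{|n|_\infty>M}\|G_n\|_2^2,\qquad \langle y\rangle=1+|y| .$$
The signs $\lesssim$ and $\asymp$ hide constants independent of the band size and the frequencies. The letter $b$ denotes an exponent with the same independence, which may change between lines.

We use four known facts.

**(F1)** A continuous semialgebraic function on $\mathbb T^d$ is Hölder continuous. A real semialgebraic function is analytic, with locally constant sign, outside a closed semialgebraic set of dimension less than $d$. In one variable it has convergent one-sided Puiseux expansions [11]. The $t$-neighborhood of such an exceptional set has volume $O(t)$ [12].

**(F2)** As $t\downarrow0$, the volume of a bounded, globally subanalytic family of sets $E_t$ is either eventually zero or asymptotic to $ct^\alpha|\log t|^\kappa$. Here $c>0$, $\alpha\in\mathbb Q$, and $\kappa\ge0$ is an integer [13].

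**(F3)** For nonzero trigonometric polynomials $T$ of bounded degree and balls $\mathcal B$ of radius at most one, the set where $|T|\le\varepsilon\sup_{\mathcal B}|T|$ occupies a fraction $\lesssim\varepsilon^{1/b}$ of $\mathcal B$. This is the Remez inequality [14] after a half-angle substitution.

**(F4)** If $f$ is stable and strictly proper with denominator $\prod(s-\mu_j)$, then $\|f\|_2^2\le\|f\|_\infty^2\sum|\operatorname{Re}\mu_j|$ (cf. [15]). Indeed, for $\Theta=\prod(s+\bar\mu_j)/(s-\mu_j)$ we have $f\perp\Theta f$ and $\|1-\Theta\|_2^2=2\sum|\operatorname{Re}\mu_j|$.

## III. Problem Formulation

### A. Closed-Loop Mappings

The plant is
$$\dot x=Ax+B_1w+Bu,\qquad z=Cx+Du,$$
with $r$ states and $m$ inputs per site. All coefficients are real convolution operators of finite band size. Put $Z=[\,sI-A\ \ -B\,]$ and $W=[\,C\ \ D\,]$.

The stabilized closed loops are the stable, strictly proper $\Phi=[\Phi^x;\Phi^u]$ with $Z\Phi=I$ [1], [2]. The optimal cost per site is
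$$J_M=\inf\Big\{\int\|W\Phi B_1\|_2^2\,d\xi:\ \Phi\text{ is a real rational stabilized closed loop of band size }M\Big\}.$$
The following assumptions hold throughout.

* **(A1)** $D^*D=I$. A constant positive definite control weight reduces to this by rescaling $u$.
* **(A2)** Some stabilized closed loop $\Phi_\circ$ has finite band size.

Without (A2), $J_M=\infty$ for every $M$. One lower bound will also use:

* **(A3)** $BB^*\preceq cB_1B_1^*$ on $\mathbb T^d$ for some $c$. This holds if $B_1=I$ or $B_1=B$.

### B. The Centralized Problem

By (A2), each pair $(A(\xi),B(\xi))$ is stabilizable. Put $A_0=A-BD^*C$ and $Q_0=C^*(I-DD^*)C$. The equation
$$A_0^*P+PA_0-PBB^*P+Q_0=0$$
has a maximal Hermitian solution $P(\xi)\succeq0$, which is continuous in $\xi$. With $K=-(B^*P+D^*C)$, the eigenvalues $\lambda_j$ of $F=A+BK$ lie in the closed left half plane [16], [17]. The function $P$ is semialgebraic by the Tarski–Seidenberg theorem.

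Define $\chi(s,\xi)=\det(sI-F(\xi))$ and
$$J_\infty=\int\operatorname{tr}(B_1^*PB_1)\,d\xi,\qquad \Phi_{\rm opt}=[I;K](sI-F)^{-1}.$$
Completing the square gives
$$|Cx+Du|^2=|u-Kx|^2-2\operatorname{Re}\,x^*P(Ax+Bu).\tag{1}$$

A *response at $\xi$* is any $\Phi\in\mathcal H_2$ with $Z(\cdot,\xi)\Phi=I$. For a response put
$$V=\Phi^u-K\Phi^x,\qquad \mathcal E(\Phi,\xi)=\|VB_1\|_2^2,$$
and let $V_\circ$ correspond to $\Phi_\circ$. From (1) we obtain
$$\|W\Phi B_1\|_2^2=\operatorname{tr}(B_1^*PB_1)+\mathcal E(\Phi,\xi),\tag{2}$$
$$|WX|=\big|[-K\ \ I]X\big|\quad\text{whenever }Z(i\omega,\xi)X=0,\ \omega\in\mathbb R.\tag{3}$$
Thus $J_\infty$ bounds the cost of every stabilizing controller from below. Theorem 4.1 shows that it is the infimum.

### C. From Local Models to Banded Closed Loops

All our upper bounds use the next lemma. The repair of a truncation in part (a) has a discrete-time counterpart in [9].

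**Lemma 3.1.** (a) There are constants $M_0$ and $c$ such that every square-integrable family of responses satisfies, for $M\ge M_0$,
$$(J_M-J_\infty)^{1/2}\le\Big(\int\mathcal E(\Phi,\xi)\,d\xi\Big)^{1/2}+c\operatorname{tail}_{M-M_0}(\Phi).$$

(b) Fix $\rho_0\in(0,1]$. For each large $L$ and each $\eta\in\mathbb T^d$, let $\Phi_\eta(\xi)$ be responses on $|\xi-\eta|\le\rho_0$, measurable in $\eta$, with $\|\partial_\xi^\beta\Phi_\eta\|_2\le c_\beta L^b$ for all $\beta$. Then there is a family of responses $\Psi_L$, of norm $O(L^b)$, with $\operatorname{tail}_{2L}(\Psi_L)=O(L^{-\infty})$ and, for every $N$,
$$\mathcal E(\Psi_L,\xi)\lesssim L^{-N}+L^d\int_{|\xi-\eta|\le\rho_0}\langle y\rangle^{-N}\mathcal E(\Phi_\eta,\xi)\,d\eta .$$
Here and below $y=L(\xi-\eta)$.

*Proof.* (a) Let $\Psi$ be the truncation of $\Phi$ to band size $M-M_0$, and put $\Phi'=\Phi_\circ+(I-\Phi_\circ Z)\Psi$. For suitable $M_0$ this has band size $M$. Moreover $Z\Phi'=I$ and $\Phi'-\Phi=(I-\Phi_\circ Z)(\Psi-\Phi)$, where $\Phi_\circ Z$ is stable and proper. Replacing the impulse response of $\Psi$ by its real part does not raise the cost of $\Phi'$. Finally, approximate the finitely many $\Psi_n$ by rational functions and use (2).

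(b) Take a smooth $\varphi$, supported in $|\xi|<\rho_0$ and equal to one near $0$. The kernel $k_L(\xi)=\sum_n\varphi(n/L)e^{in\cdot\xi}$ has mean one, band size $L$, and modulus $\lesssim L^d\langle L\xi\rangle^{-N}$. Set
$$\Psi_L(\xi)=\int k_L(\xi-\eta)\big[\Phi_\circ+\varphi(\xi-\eta)(\Phi_\eta-\Phi_\circ)\big](\xi)\,d\eta .$$
The bracket has Fourier coefficients $O(L^b|n|^{-N})$ for every $N$, which gives the tail bound. The bound on $\mathcal E$ follows from the Cauchy–Schwarz inequality. ∎

We call $\Phi_\eta$ a *local model*.

## IV. Cost of Locality: General Systems

Near almost every $\xi$, the matrix $F$ has constant Jordan type and analytic eigenvalues, and its imaginary eigenvalues stay imaginary. Index the Jordan blocks on the imaginary axis by $a$. Let block $a$ have eigenvalue $i\omega_a(\xi)$, size $k_a$, and left eigenvector $\ell_a$.

For each eigenvalue, choose the Jordan basis so that the rows $\ell_aB$ are orthonormal. This is possible by stabilizability, applying Gram–Schmidt to the longest chains first.

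**Theorem 4.1.** Under (A1) and (A2),
$$\lim_{M\to\infty}M(J_M-J_\infty)=\Lambda:=\int_{\mathbb T^d}\sum_ak_a^2\,|\nabla\omega_a|_\infty\,|\ell_aB_1|^2\,d\xi<\infty .$$

The formula has a physical meaning. An undamped wave packet reaches the edge of the band at time $T=M/|\nabla\omega_a|_\infty$. Removing it by then takes control energy $k_a^2|\ell_aB_1|^2/T$, to leading order. If $B_1=B$, then $|\ell_aB_1|=1$.

The main difficulty lies at the frequencies where $K$ or the eigenvalues are singular. The next lemma controls them, by an argument for derivative bounds that we take from [18].

**Lemma 4.2.** There are $\nu\in(0,1/r]$ and a nonempty closed semialgebraic set $\Sigma$ of dimension less than $d$ with the following properties. The gain $K$ is Hölder continuous with exponent $r\nu$. Off $\Sigma$, $K$ is analytic, the local description of $F$ above holds, and
$$|\partial^\beta K|\lesssim\rho^{r\nu-|\beta|}\quad(1\le|\beta|\le r),\qquad|\nabla\lambda_j|\lesssim\rho^{\nu-1},$$
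where $\rho=\operatorname{dist}(\cdot,\Sigma)$. Moreover, $\rho^{\nu-1}$ is integrable.

*Proof.* Hölder continuity follows from (F1). The spectrum of $F$ is then $\nu$-Hölder in the optimal matching distance. Hence a continuous eigenvalue branch oscillates by $\lesssim t^\nu$ on a ball of radius $t$.

Order the eigenvalues lexicographically, so that they are semialgebraic. Choose finitely many directions $e$ such that the operators $(e\cdot\nabla)^k$ span all derivatives of order $k$, for each $k\le r$. By (F1), we can choose $\Sigma$ so that, off $\Sigma$, the local description holds and these directional derivatives have locally constant signs up to order $r+1$. We require this for the real and imaginary parts of all $\lambda_j$ and all entries of $K$.

Suppose $f^{(k)}$ and $f^{(k+1)}$ have constant signs on $[-t,t]$. Then $|f^{(k)}|\ge|f^{(k)}(0)|$ on one half of this interval. A $k$th finite difference on that half gives $|f^{(k)}(0)|\lesssim t^{-k}\operatorname{osc}f$. Taking $t=\rho/2$ proves the bounds. Integrability follows from the volume estimate in (F1). ∎

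**Proposition 4.3.** There are families of responses $\Psi_L$, of norm $O(L^b)$, such that $\operatorname{tail}_{2L}(\Psi_L)=O(L^{-\infty})$ and the functions $L\,\mathcal E(\Psi_L,\cdot)$ are uniformly integrable. In particular, $J_M-J_\infty\lesssim1/M$.

*Proof.* Fix $\eta$, write $\rho=\rho(\eta)$, and put $\delta=L^{-1}\max(\rho,1/L)^{\nu-1}$. If $\rho\ge1/L$, let $K_\eta$ be the Taylor polynomial of $K$ at $\eta$ of degree $r-1$. Otherwise let $K_\eta=K(\eta)$. With a suitable matching of eigenvalues,
$$|K_\eta(\xi)-K(\xi)|\lesssim\delta^r\langle y\rangle^r,\qquad|\lambda_j(\xi)-\lambda_j(\eta)|\lesssim\delta\langle y\rangle.\tag{4}$$
When $\rho\ge1/L$ and $|\xi-\eta|\le\rho/2$, this is Taylor's theorem and Lemma 4.2. In the other cases it follows from Hölder continuity and the bounds on the Taylor coefficients.

Put $F_\eta=A+BK_\eta$, $\chi_\eta=\det(sI-F_\eta)$ and $\sigma(s)=1/\chi(s+\delta,\eta)$. Define the local model
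$$\Phi_\eta=\sigma\,[I;K_\eta]\operatorname{adj}(sI-F_\eta)+(1-\sigma\chi_\eta)\Phi_\circ .$$
It is stable even if $F_\eta$ is not, and $Z\Phi_\eta=I$. Its deviation from the optimal feedback is
$$V=\sigma(K_\eta-K)\operatorname{adj}(sI-F_\eta)+\sigma(\chi-\chi_\eta)V_\circ+(1-\sigma\chi)V_\circ .$$
Since $\|s^k\sigma\|_2\lesssim\delta^{1/2-r}$ for $k<r$, the first two terms have norm $\lesssim\delta^{1/2}\langle y\rangle^b$ by (4). So does the third, because
$$\sigma\chi=\prod_j\Big(1+\frac{\lambda_j(\eta)-\lambda_j(\xi)-\delta}{s+\delta-\lambda_j(\eta)}\Big),$$
and each fraction has $\mathcal H_\infty$ norm $\lesssim\langle y\rangle$ and $\mathcal H_2$ norm $\lesssim\delta^{1/2}\langle y\rangle$.

Hence $L\,\mathcal E(\Phi_\eta,\xi)\lesssim\rho(\eta)^{\nu-1}\langle y\rangle^b$. By Lemma 3.1(b), $L\,\mathcal E(\Psi_L,\cdot)$ is bounded by a constant times an average of translates of the integrable function $\rho^{\nu-1}$. The last claim follows from Lemma 3.1(a). ∎

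Appendix A completes the proof of Theorem 4.1 by identifying the constant.

## V. Cost of Locality: Exact Decay Rates

We next determine the rate more precisely, which matters when $\Lambda=0$. Define the Hamiltonian matrix and the *dispersion polynomial* by
$$H=\begin{bmatrix}A_0&-BB^*\\-Q_0&-A_0^*\end{bmatrix},\qquad h(\omega,\xi)=(-1)^r\det(i\omega I-H(\xi))=|\chi(i\omega,\xi)|^2 .$$
This is a trigonometric polynomial in $\xi$, so it extends to complex arguments. Computing it requires no Riccati solution. Let
$$\mathcal V(t)=\operatorname{vol}\big\{(\omega,\xi)\in\mathbb R\times\mathbb T^d:\ h(\omega,\zeta)=0\text{ for some }\zeta\in\mathbb C^d\text{ with }|\zeta-\xi|\le t\big\}.$$
Thus $\mathcal V(1/M)$ measures the waves whose spatial attenuation length is at least $M$.

For $d=1$, consider a Puiseux branch $\lambda(\tau)$, $\tau\downarrow0$, of the eigenvalues of $F(\xi_0\pm\tau)$. Call it *critical* if it is nonconstant and $\lambda(0)$ is imaginary. Its orders $0<q\le p\le\infty$ are defined by
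$$|\lambda(\tau)-\lambda(0)|\asymp\tau^q,\qquad|\operatorname{Re}\lambda(\tau)|\asymp\tau^p,$$
where $\tau^\infty=0$.

**Theorem 5.1.** Assume (A1) and (A2).

(a) If the imaginary eigenvalues of $H(\xi)$, with multiplicities, do not depend on $\xi$, then $J_M-J_\infty\lesssim e^{-cM}$ for some $c>0$.

In every other case $\mathcal V(t)\asymp t^\alpha|\log t|^\kappa$ as $t\downarrow0$, with $\alpha\ge1$ rational and $\kappa\ge0$ an integer, and the following hold.

(b) Under (A3), $J_M-J_\infty\gtrsim\mathcal V(1/M)$.

(c) If $d=1$ or $m=1$, then $J_M-J_\infty\lesssim\mathcal V(1/M)$.

(d) If $d=1$, then $\kappa=0$ and
$$\alpha=1+\min_{\text{critical branches}}\frac{q}{p-q+1}.\tag{5}$$

Under (A3), the condition in (a) is therefore necessary and sufficient for exponential convergence. Parts (c) and (d) are proved in Appendices B and C.

*Proof of (a).* We first show that $P$ is analytic; see [17] for one-parameter results of this kind. Let $\mathcal X$ be the spectral subspace of $F$ for its imaginary eigenvalues, and let $r_0=\dim\mathcal X$.

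By (1), $(C+DK)e^{Ft}x$ is square integrable, so $C+DK$ vanishes on $\mathcal X$. On $\mathcal X$ we therefore have $B^*P=-D^*(C+DK)=0$ and $F^*P=-PF$. Stabilizability now gives $P\mathcal X=0$. Hence the graph of $P$ is the sum of the stable subspace of $H$ and $\mathcal X\times\{0\}$.

The stable and center subspaces of $H$ are analytic by hypothesis. The center subspace is symplectic of dimension $2r_0$. Its intersection with $\mathbb C^r\times\{0\}$ is isotropic, so it has dimension at most $r_0$ and equals $\mathcal X\times\{0\}$. An intersection of analytic subspaces with constant dimension is analytic. Hence $P$ is analytic.

Let $\chi_0(s)$ be the factor of $\chi$ with imaginary roots, and put
$$\Phi=\Phi_\circ+\frac{\chi_0(s)}{\chi_0(s+\delta)}(\Phi_{\rm opt}-\Phi_\circ).$$
Then $\mathcal E\lesssim\delta$. Also, $\Phi$ is holomorphic in a fixed complex neighborhood of $\mathbb T^d$, with norm $\lesssim\delta^{-r}$. Lemma 3.1(a) bounds the loss by a multiple of $\delta+\delta^{-2r}e^{-c'M}$. Optimize over $\delta$. ∎

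*Proof of the asymptotic form of $\mathcal V$ and of (b).* Remove from $h$ all factors $\omega-\omega_0$, with $\omega_0$ real, that divide it identically. Outside case (a), the quotient has a real zero $(\omega_0,\xi_0)$. Restrict it to a complex line through $\xi_0$ on which it is not identically zero at $\omega_0$. By Rouché's theorem it has zeros near $\xi_0$ for all $\omega$ near $\omega_0$. Thus $\mathcal V(t)>0$ for all $t>0$, and (F2) applies.

Now take a closed loop of band size $M$. Since $(sI-F)\Phi^x=I+BV$, at $s=i\omega$ we have
$$T(\xi):=|\det(I+VB)|^2-1=h(\omega,\xi)\,|\det\Phi^x|^2-1 .$$
So $T$ is a trigonometric polynomial of degree $O(M)$, and it equals $-1$ at every complex zero of $h(\omega,\cdot)$.

Suppose such a zero $\zeta$ lies within $1/M$ of a real point $\eta$. Put
$$\mathcal D(\tau)=\frac{\sin(M\tau/2)}{M\sin(\tau/2)},\qquad S(\xi)=T(\xi)\prod_{j=1}^d\mathcal D(\xi_j-\eta_j)^{2m(d+1)}.$$
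Then $S$ has degree $O(M)$ and $|S(\zeta)|\gtrsim1$. By Bernstein's inequalities, $|S|\gtrsim1$ on some real ball of radius $\asymp1/M$. Consequently
$$1\lesssim M^d\int|T|^{1/m}\langle M(\xi-\eta)\rangle^{-d-1}d\xi .$$
As a polynomial in the entries of $VB$ and their conjugates, $T$ has degree $2m$ and no constant term. Hence $|T|^{1/m}\le\varepsilon+c_\varepsilon|VB|^2$. Taking $\varepsilon$ small, the last display holds with $|VB|^2$ in place of $|T|^{1/m}$.

Integrating over all such $(\omega,\eta)$ gives $\mathcal V(1/M)\lesssim\int\|VB\|_2^2\,d\xi$. With (A3) and (2), this proves (b). Taking $B_1=I$ and using Proposition 4.3 gives $\alpha\ge1$. ∎

## VI. Applications

### A. Consensus and Vehicular Platoons

Let $x_n^{(r)}=u_n+w_n$ with $x_n$ scalar. Penalize $\gamma u_n$ and the nearest-neighbor differences of $x_n$. Consensus is the case $r=1$, and vehicle formations are the case $r=2$. Here
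$$h=\omega^{2r}+\gamma^{-2}\sum_j(2-2\cos\xi_j).$$
A zero with $|\operatorname{Im}\zeta|\le t$ requires $|\zeta|\lesssim t$ and $|\omega|\lesssim t^{1/r}$. Purely imaginary $\zeta$ supply zeros for a range of $\omega$ of this order. Theorem 5.1 gives
$$J_M-J_\infty\asymp M^{-d-1/r}.$$

For $d=1$ there is an independent check. On $[-M,M]$ the state weight is the Dirichlet Laplacian. A mode with eigenvalue $\mu$ has optimal cost $\gamma^{2-1/r}\mu^{1/(2r)}/\sin\frac\pi{2r}$. Expanding the impulse at the center in these modes gives
$$J_M=\frac{\gamma^{2-1/r}}{(M+1)\sin\frac\pi{2r}}\sum_{j=0}^M\Big(2\sin\frac{(2j+1)\pi}{4(M+1)}\Big)^{1/r}.$$
For $r=1$ and $M=1,2$, this matches the local error entries of [1, Table I] up to a common factor of two.

The sum is a midpoint rule. By the Euler–Maclaurin formula for branch singularities [19], the loss is asymptotic to $\pi\gamma/(24M^2)$ for consensus. For platoons it is asymptotic to
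$$\sqrt{2\pi}\,\zeta_{\rm H}(-\tfrac12,\tfrac12)\,(\gamma/M)^{3/2}\approx0.153\,(\gamma/M)^{3/2},$$
where $\zeta_{\rm H}$ is the Hurwitz zeta function.

### B. Transport

Let $\dot x_n=x_{n+1}-x_{n-1}+u_n+w_n$. If $z=u$, then $|\omega'(\xi)|=2|\cos\xi|$ and $J_M\sim4/(\pi M)$. The decentralized law $u=-\varepsilon x$ costs only $\varepsilon/2$. This loss is therefore caused by confining the closed loop, and not by limited communication.

If the $k$th spatial difference of $x$ is also penalized, then $q=1$, $p=k$ and $\alpha=1+1/k$. The same penalty on $r$th-order integrators without transport gives $\alpha=1+k/r$. Thus every rational exponent $\alpha\ge1$ occurs.

### C. Finite Networks

On $\mathbb Z_N^d$ with $N\ge3M$ and $M$ large, a banded closed loop has the same cost as on $\mathbb Z^d$. The centralized cost is a Riemann sum for $J_\infty$. Its error is $O(1/N)$, since a bounded semialgebraic function has uniformly bounded variation along coordinate lines. The loss is therefore $O(1/M)$ uniformly in such $N$.

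Spatial invariance cannot be dropped. Take $\dot x_n=x_{n-1}+u_n+w_n$ and $z=u$ on an open chain of $N$ sites. Here $A$ is nilpotent, so the centralized infimum is zero. A localized response to a disturbance more than $M$ sites from both ends is also a response on $\mathbb Z$. It therefore costs at least $\int2\max(\cos\xi,0)\,d\xi=2/\pi$. The loss per site stays bounded away from zero whenever $N\ge4(M+1)$.

### D. Two Inputs in Two Dimensions

Theorem 5.1(c) can fail when $d=m=2$. Take $B=B_1=I$, $z=u$ and
$$A=\begin{bmatrix}a&1-e^{-i\xi_1}\\0&-a\end{bmatrix},\qquad a=4-2\cos\xi_1-2\cos\xi_2 .$$
Then $h=(\omega^2+a^2)^2$ and $\mathcal V(t)\asymp t^4$. The $(1,1)$ entry of $\Phi^u_{\rm opt}$ is
$$f=-\frac{2a}{s+a}\cdot\frac{4a^2}{4a^2+|1-e^{-i\xi_1}|^2}.$$
By (3), the loss is at least the squared distance from $f$ to the systems of band size $M$.

Fix $\tau=\xi_2^2\in[c/M,2c/M]$. For large $M$, the integral of $\|\mathcal D(\xi_1)^4f\|_2^2$ is $\asymp\tau^2$, both over all $\xi_1$ and over $|\xi_1|\le\tau$. A trigonometric polynomial of degree $3M$ has at most a fraction $O(M\tau)$ of its energy on that interval. For small $c$, the squared approximation error at this $\xi_2$ is thus $\gtrsim M^{-2}$. Integrating over $\xi_2$ gives $J_M-J_\infty\gtrsim M^{-5/2}$.

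## VII. Conclusion

Under (A1) and (A2), closed-loop locality costs $\Lambda/M+o(1/M)$, with no detectability assumption. Under (A3) as well, the dispersion polynomial decides whether convergence is exponential. It also gives the exact algebraic order on chains and for single-input plants. We have not determined the exact algebraic order when $d\ge2$, $m\ge2$ and $\Lambda=0$. Output feedback and singular control weights are also not treated here.

## References

[1] E. Jensen and B. Bamieh, "An explicit parametrization of closed loops for spatially distributed controllers with sparsity constraints," arXiv:2012.04792.

[2] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] J. Anderson, J. C. Doyle, S. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[4] E. Jensen and B. Bamieh, "On structured-closed-loop versus structured-controller design: the case of relative measurement feedback," arXiv:2008.11291.

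[5] J. Yu, Y.-S. Wang, and J. Anderson, "Localized and distributed $\mathcal H_2$ state feedback control," arXiv:2010.02440.

[6] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[7] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

[8] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376.

[9] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699.

[10] M. R. Jovanović and B. Bamieh, "On the ill-posedness of certain vehicular platoon control problems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

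[12] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, 1993.

[13] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

[14] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.

[15] F. De Bruyne, B. D. O. Anderson, and M. Gevers, "Relating $H_2$ and $H_\infty$ bounds for finite-dimensional systems," *Syst. Control Lett.*, vol. 24, 1995.

[16] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford Univ. Press, 1995.

[17] A. C. M. Ran and L. Rodman, "On parameter dependence of solutions of algebraic Riccati equations," *Math. Control Signals Syst.*, vol. 1, 1988.

[18] K. Kurdyka and W. Pawłucki, "Subanalytic version of Whitney's extension theorem," *Studia Math.*, vol. 124, 1997.

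[19] I. Navot, "An extension of the Euler–Maclaurin summation formula to functions with a branch singularity," *J. Math. and Phys.*, vol. 40, 1961.

## Appendix A: Proof of Theorem 4.1

### 1) The local steering problem

Fix a small closed ball $U$ disjoint from $\Sigma$. Let $i\omega_j$ be the distinct imaginary eigenvalues of $F$ on $U$, with spectral projections $\Pi_j$, and put $\Pi_s=I-\sum\Pi_j$.

For a fixed $j$, choose smooth Jordan chains with $\ell_{a,0}=\ell_a$ and $\ell_{a,k}(F-i\omega_j)=\ell_{a,k-1}$. Let $S_T$ be the matrix with rows $k!(-T)^{-k}\ell_{a,k}$, $0\le k<k_a$, and put
$$Y_T(\tau)=S_Te^{-(F-i\omega_j)T\tau}B .$$
The matrix $S_Te^{-(F-i\omega_j)T\tau}$ is a polynomial in $\tau$ and $1/T$. As $T\to\infty$, the rows of $Y_T$ tend to $\tau^k\ell_aB$.

Hence $G=\int_0^1Y_\infty Y_\infty^*\,d\tau$ is block diagonal with Hilbert matrices as blocks. The $(1,1)$ entry of the inverse of the $k\times k$ Hilbert matrix is $k^2$, so
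$$\Gamma_j:=\operatorname{tr}(B_1^*S_\infty^*G^{-1}S_\infty B_1)=\sum_{a:\,\omega_a=\omega_j}k_a^2|\ell_aB_1|^2 .$$
Every solution of $\dot x=Fx+Bv$ satisfies
$$S_Te^{-FT}x(T)=S_Tx(0)+\int_0^Te^{-i\omega_jt}\,Y_T(t/T)\,v(t)\,dt.\tag{6}$$

### 2) Lower bound

Take closed loops of band size $M$ with cost at most $J_M+M^{-2}$, along a sequence attaining the lower limit of $M(J_M-J_\infty)$. Let $x$ and $v$ be the impulse responses of $\Phi^xB_1$ and $VB_1$. They satisfy $\dot x=Fx+Bv$ and $x(0)=B_1$.

By Proposition 4.3, the functions $v_M(\tau,\xi)=Mv(M\tau,\xi)$ are bounded in $L^2$. Pass to a subsequence along which $e^{-iM\omega_j\tau}v_M$ converges weakly to some $\phi_j$ in $L^2(\mathbb R^+\times U)$, for every $j$. The functions $e^{iM\omega_j\tau}\phi_j$ are asymptotically orthogonal by the Riemann–Lebesgue lemma. Therefore
$$\liminf M\int_U\mathcal E\,d\xi\ge\sum_j\|\phi_j\|^2 .$$

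Suppose $0<c_j<\min_U|\nabla\omega_j|_\infty$, and put $T=M/c_j$. The function $x(T,\cdot)$ has band size $M+O(1)$. Its $L^2(\mathbb T^d)$ norm is $O(M^b)$, because the Schur form gives $|e^{Ft}|\lesssim(1+t)^{r-1}$ uniformly in $\xi$.

For $|n|_\infty\le M+O(1)$, the phase $T\omega_j+n\cdot\xi$ has gradient $\gtrsim M$ on $U$. By repeated integration by parts, the left side of (6) tends to zero as a distribution in the interior of $U$. Thus, for almost every $\xi\in U$,
$$\int_0^{1/c_j}Y_\infty(c_j\tau)\,\phi_j(\tau,\xi)\,d\tau=-S_\infty B_1 .$$
The least-norm solution of this equation has energy $c_j\Gamma_j$. Hence $\|\phi_j\|^2\ge c_j\int_U\Gamma_j\,d\xi$.

Sum over finitely many disjoint small balls, and let them exhaust $\mathbb T^d\setminus\Sigma$ in measure. This gives $\liminf M(J_M-J_\infty)\ge\Lambda$. In particular, $\Lambda<\infty$.

### 3) Upper bound

Now take $c_j>\max_U|\nabla\omega_j|_\infty$ and $T=T_j=M/c_j$. Choose $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and integral close to one. Define
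$$f_j(t)=-\frac{e^{i\omega_jt}}T\,(\varphi Y_T^*)(t/T)\Big(\int_0^1\varphi\,Y_TY_T^*\,d\tau\Big)^{-1}S_T .$$
By (6), the function $x_j(t)=\Pi_je^{Ft}\big(I+\int_0^te^{-F\tau}Bf_j\,d\tau\big)$ vanishes for $t\ge T_j$.

To keep $f_j$ from leaving the other modes excited, choose polynomials $\pi_j$, with coefficients smooth in $\xi$, such that $\pi_j(F)=\Pi_j$. Apply the input $v=\sum_j\pi_j(\partial_t)f_j$. The matrix $R_j(s)=(sI-F)^{-1}(\pi_j(s)I-\Pi_j)$ is a polynomial in $s$, and the solution with $x(0)=I$ is
$$x=e^{Ft}\Pi_s+\sum_j\big(x_j+R_j(\partial_t)Bf_j\big).$$
With $u=Kx+v$, this defines responses $\Phi_U$ on $U$.

Since $\pi_j(i\omega_j)=1$, we have $\|v-\sum f_j\|_{L^2}=O(M^{-3/2})$. Inner products between different $f_j$ are $O(M^{-2})$, by integration by parts. Given $\varepsilon>0$, a suitable $\varphi$ therefore gives, for large $M$,
$$M\,\mathcal E(\Phi_U,\xi)\le\sum_jc_j\Gamma_j+\varepsilon\quad\text{on }U.$$

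Let $\psi_U$ be a smooth cutoff supported inside $U$, with values in $[0,1]$. The stable part of $\Phi_U$ is smooth in $\xi$ and independent of $M$. Each remaining term is $e^{i\omega_jt}$ times an amplitude supported in $[0,T_j]$, all of whose $\xi$-derivatives are $O(M^b)$.

For $t\le T_j$ and $|n|_\infty>M-M_0$, the phase $t\omega_j+n\cdot\xi$ has gradient $\gtrsim|n|$. Integration by parts gives $\operatorname{tail}_{M-M_0}(\psi_U\Phi_U)=O(M^{-\infty})$.

Take finitely many disjoint balls and $L=\lfloor M/4\rfloor$. With $\Psi_L$ from Proposition 4.3, put
$$\Phi=\sum_U\psi_U\Phi_U+\Big(1-\sum_U\psi_U\Big)\Psi_L .$$
Its tail beyond $M-M_0$ is $O(M^{-\infty})$. Now use the convexity of $\mathcal E$. By uniform integrability, $\Psi_L$ contributes at most $\varepsilon/M$ once $\sum\psi_U=1$ outside a set of small measure. With small balls and $c_j$ near their lower limits, the other terms contribute at most $(\Lambda+2\varepsilon)/M$. Lemma 3.1(a) completes the proof. ∎

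## Appendix B: Proof of Theorem 5.1(c) for $m=1$

### 1) Reduction to a scalar approximate inverse

Let $X=[\operatorname{adj}(sI-A)B;\ \det(sI-A)]$, so that $ZX=0$ and $[-K\ \ 1]X=\chi$. Let $\mathbb P$ be the projection onto $\mathcal H_2$. By the M. Riesz theorem it is bounded on $L^p$ for $1<p<\infty$.

On the imaginary axis, $|WX/\chi|=1$ by (3). Polarizing (1) gives
$$(WX/\chi)^*W\Phi_\circ=V_\circ+\big((sI-F)^{-1}B\big)^*P .$$
The last term is bounded on the axis and strictly proper, with no poles in the open left half plane. Hence $V_\circ=\mathbb P[(WX/\chi)^*W\Phi_\circ]$.

For the scalar $\sigma$ constructed below, put
$$\tilde V=\mathbb P[(WX\sigma)^*W\Phi_\circ],\qquad\Phi_\eta=\Phi_\circ-X\sigma\tilde V .$$
Then $\|\tilde V-V_\circ\|_p\lesssim\|1-\chi\sigma\|_p$ and $V=V_\circ-\tilde V+(1-\chi\sigma)\tilde V$. Therefore
$$\mathcal E(\Phi_\eta,\xi)\lesssim\|1-\chi\sigma\|_2^2+\|1-\chi\sigma\|_4^4.\tag{7}$$

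### 2) Construction of $\sigma$

The mean of $h(\omega,\cdot)$ over $|y|\le1$ is a nonnegative monic polynomial in $\omega$. Write it as $|\pi_\eta(i\omega)|^2$, where $\pi_\eta$ is monic with roots in the closed left half plane. Put
$$f=\chi/\pi_\eta,\qquad a=|f|^2-1,\qquad\theta(\omega,\eta)=\sup_{|y|\le1}|a| .$$
The function $a$ is a trigonometric polynomial in $\xi$ of bounded degree. For $|\xi-\eta|\le1$ and large $N$, (F3) gives, uniformly in almost every $\omega$,
$$\theta\lesssim1,\qquad|a|\lesssim\theta\langle y\rangle^b,\qquad\int_{|y|\le L}\langle y\rangle^{-N}|\log(1+a)|^4\,dy\lesssim1.\tag{8}$$
For $|\omega|$ above a fixed threshold, we also have $\theta\lesssim1/(L|\omega|)$.

Fix an integer $k>\alpha$ and put $\delta=L^{-2k}$. Let $\operatorname{Log}_k(a)$ and $\operatorname{Exp}_k(a)$ be the Taylor polynomials of degree $k-1$ of $\log(1+a)$ and $e^a$. Define
$$\psi=\mathbb P[\operatorname{Log}_k(a)],\qquad\sigma=\frac{\operatorname{Exp}_k(-\psi)}{\pi_\eta(s+\delta)} .$$
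Both $\psi$ and $\tilde V$ lie in every Hardy space $\mathcal H_p$ with $2\le p<\infty$. So $\Phi_\eta$ is a response of norm $O(L^b)$. It is a trigonometric polynomial in $\xi$ of bounded degree, and Lemma 3.1(b) applies.

Since $\log f\in\mathcal H_2$, we have $\log f=\mathbb P[\log(1+a)]$. Put $e=\log f-\psi$. Pointwise on the axis,
$$|1-f\operatorname{Exp}_k(-\psi)|\lesssim(1+|f|)(|e|+|\psi|^k).$$
This is Taylor's theorem when $|e|,|\psi|\le1$, and the triangle inequality otherwise. Also,
$$|\log(1+a)-\operatorname{Log}_k(a)|\lesssim|a|^k(1+|\log(1+a)|).$$
The factor $\pi_\eta(s)/\pi_\eta(s+\delta)$ has modulus at most one and contributes $O(\delta)$ to (7). Using the boundedness of $\mathbb P$ and (8), we get
$$\mathcal E(\Phi_\eta,\xi)\lesssim\delta+\langle y\rangle^b\int\theta^{2k}\big(1+|\log(1+a)|^4\big)\,d\omega .$$
Lemma 3.1 with $L=\lfloor M/4\rfloor$, together with (8), now yields
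$$J_M-J_\infty\lesssim L^{-2k}+\iint\theta^{2k}\,d\omega\,d\eta .$$

### 3) Comparison with $\mathcal V$

Suppose $h(\omega,\cdot)$ has no complex zero within $t$ of $\eta$, where $2/L\le t\le1$. Factoring $h$ in each variable separately gives $|\nabla\log h|\lesssim1/t$ on $|y|\le1$. Hence $\theta\lesssim1/(Lt)$. A dyadic decomposition gives
$$\iint\theta^{2k}\,d\omega\,d\eta\lesssim L^{-2k}+\sum_{1\le2^j\le L}2^{-2kj}\,\mathcal V(2^j/L)\lesssim\mathcal V(1/L).$$
The last step uses $\mathcal V(2^j/L)\lesssim2^{\alpha j}\mathcal V(1/L)$. ∎

## Appendix C: Proof of Theorem 5.1(c) and (d) for $d=1$

In this appendix $\alpha$ denotes the right side of (5). The minimum exists because critical branches with $p<\infty$ occur at only finitely many points. Every critical branch has $q\ge\alpha-1$.

By compactness, it suffices to build local models for $\eta$ in a one-sided neighborhood of an arbitrary point. We take this point to be $0$, and $\eta>0$.

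### 1) Continuation around the singular point

For some integer $g\ge1$, the functions $P,K,F,\lambda_j$, evaluated at $\xi=t^g$ with $t>0$, extend holomorphically to a disc about $t=0$. We mark the extensions by tildes.

Let $j\le r_0$ index the branches with $\lambda_j(0)$ imaginary, and put $q_j=\infty$ for the constant ones. All products over $j$ below range over these branches. Shrink the disc so that the other eigenvalues stay uniformly stable. Define
$$\tilde\chi=\prod_j(s-\tilde\lambda_j),\qquad X(t)=\tilde\chi\,\big([I;\tilde K](sI-\tilde F)^{-1}-\Phi_\circ\big),$$
$$\Omega(\omega,\tau)=\prod_j\big(|i\omega-\lambda_j(0)|+\tau^{q_j}\big).$$
Then $ZX=0$, the poles of $X$ are uniformly stable, and $X=O(|s|^{r_0-1})$ at infinity. We need two further properties.

**(i)** For small complex $t$ and $s=i\omega$, we have $|WX|+|\tilde\chi|\lesssim\Omega(\omega,|t|^g)$.

The bound on $\tilde\chi$ is immediate. For $t>0$, (3) gives $|WX|=|\tilde\chi V_\circ|\lesssim\Omega$. After clearing the uniformly stable denominators, the entries of $WX$, as functions of $t$, lie in a finite-dimensional space of holomorphic germs independent of $\omega$.

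In such a space, $\max_{|t|\le\tau}|f|\lesssim\max_{0\le t\le\tau}|f|$ for small $\tau$. To see this, choose a basis with distinct vanishing orders $k_l$. Both sides are then comparable to $\max_l|c_l|\tau^{k_l}$, where $c_l$ are the coordinates of $f$. This proves (i).

**(ii)** If $\xi=t^g$ is real, then $Q(t):=[-K(\xi)\ \ I]X(t)+\tilde\chi(t)V_\circ(\xi)$ is a polynomial in $s$ of degree less than $r_0$.

Both $\tilde P(t)$ and $P(\xi)$ solve the Riccati equation at $\xi$. Their difference $\Delta=\tilde P-P$ satisfies $F^*\Delta+\Delta\tilde F=0$. Hence
$$Q=-\tilde\chi\,B^*\Delta(sI-\tilde F)^{-1}=-\tilde\chi\,B^*(sI+F^*)^{-1}\Delta .$$
The first expression has poles only in the open left half plane, and the second has none there. This proves (ii).

### 2) Removing the branching

Fix a large integer $k$ and $\eta\ge1/L$. Let $\mathsf T$ denote the Taylor polynomial of degree $k-1$ at $\eta$, and put $\epsilon=|\xi-\eta|/\eta\le|y|$.

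A holomorphic function has a unique expansion $f(t)=\sum_{l=0}^{g-1}t^lf_l(t^g)$. Define
$$f^\sharp(\xi)=\sum_{l=0}^{g-1}\mathsf T[\xi^{l/g}]\,f_l(\xi).$$
This function is holomorphic in $\xi$. The operation commutes with multiplication by holomorphic functions of $\xi$, so $ZX^\sharp=0$ and $WX^\sharp=(WX)^\sharp$.

For $\xi\ne0$, $f^\sharp(\xi)$ is a linear combination of the values $f(t)$ with $t^g=\xi$, with coefficients independent of $f$. By (ii), for real $\xi$ the function $Q^\sharp:=[-K\ \ I]X^\sharp+\tilde\chi^\sharp V_\circ$ is a polynomial in $s$ of degree less than $r_0$.

Let $\|f\|$ be the maximum of $|f|$ on $|t|^g\le\max(|\xi|,\eta)$. The maximum principle and Taylor's theorem give
$$|f^\sharp|\lesssim(1+\epsilon)^k\|f\|,\qquad|f^\sharp(\xi)-f(\xi^{1/g})|\lesssim\epsilon^k\|f\|\quad\text{if }\epsilon\le\tfrac12 .$$
Put $\hat\chi=\prod_j(s-\mathsf T\lambda_j)$. We claim that, for $s=i\omega$ and small real $\xi$ of either sign,
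$$|Q^\sharp|+|\hat\chi-\tilde\chi^\sharp|\lesssim\epsilon^k(1+\epsilon)^b\,\Omega(\omega,\eta).\tag{9}$$
For $\epsilon>1/2$, this follows from (i), the first estimate above, and (3). For $\epsilon\le1/2$, apply (3) to $X^\sharp-X(\xi^{1/g})$ and use the second estimate. In that case we also use $Q(\xi^{1/g})=0$ and $|\mathsf T\lambda_j-\lambda_j|\lesssim\epsilon^k\eta^{q_j}$.

### 3) The local model

Let $\delta_j=\eta^{q_j-1}/L$ for critical branches, and $\delta_j=L^{-\alpha}$ for constant ones. Put
$$\mu_j=\lambda_j(\eta)-\delta_j,\qquad e_j=\frac{\mathsf T\lambda_j-\mu_j}{s-\mu_j},\qquad\sigma=\prod_j\frac{1+e_j+\dots+e_j^{k-1}}{s-\mu_j}.$$
The response $\Phi_\eta=\Phi_\circ+\sigma X^\sharp$ is holomorphic in $\xi$ on a fixed disc, with norm $O(L^b)$. Since $\sigma\hat\chi=\prod_j(1-e_j^k)$,
$$V=\Big(1-\prod_j(1-e_j^k)\Big)V_\circ+\sigma(\hat\chi-\tilde\chi^\sharp)V_\circ+\sigma Q^\sharp .$$

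We have $|\mathsf T\lambda_j-\mu_j|\lesssim\delta_j\langle y\rangle^b$. This gives $\|e_j\|_\infty\lesssim\langle y\rangle^b$ and $\|e_j^k\|_2^2\lesssim\langle y\rangle^b\delta_j^{2k}|\operatorname{Re}\mu_j|^{1-2k}$, which bounds the first term.

Also $\Omega(\omega,\eta)\lesssim(L\eta)^r\prod_j|i\omega-\mu_j|$. By (9), the functions $\sigma(\hat\chi-\tilde\chi^\sharp)$ and $\sigma Q^\sharp$ have $\mathcal H_\infty$ norms $\lesssim(L\eta)^{r-k}\langle y\rangle^b$. They are strictly proper, and their poles satisfy $|\operatorname{Re}\mu_j|\lesssim\eta^{\alpha-1}$. Applying (F4), we obtain
$$\mathcal E(\Phi_\eta,\xi)\lesssim\langle y\rangle^b\Big[\sum_j\delta_j\Big(\frac{\delta_j}{|\operatorname{Re}\mu_j|}\Big)^{2k-1}+\eta^{\alpha-1}(L\eta)^{2r-2k}\Big].\tag{10}$$

For a critical branch put $\eta_j=L^{-1/(p_j-q_j+1)}$. Then $\delta_j/|\operatorname{Re}\mu_j|\lesssim\min(1,\eta_j/\eta)$. For large $k$, the corresponding term in the bracket has integral over $\eta\ge1/L$ of order at most $\eta_j^{q_j}/L\le L^{-\alpha}$. The constant branches and the last term also contribute $O(L^{-\alpha})$.

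For $0\le\eta<1/L$, use the model centered at $1/L$. There the bracket in (10) is $O(L^{1-\alpha})$, so this interval contributes $O(L^{-\alpha})$ as well. Lemma 3.1 now gives
$$J_M-J_\infty\lesssim M^{-\alpha}.\tag{11}$$

### 4) Identification of $\mathcal V$

Take a critical branch attaining the minimum in (5). Its continuation remains an eigenvalue of $H$ at complex arguments.

If $p=q$, Rouché's theorem shows that the continued branch takes every value within $ct^q$ of $\lambda(0)$ at some $|\zeta|\le t/2$.

If $p>q$, then on $|\zeta-\tau|\le c\tau$ we have $|\lambda'(\zeta)-\lambda'(\tau)|\le|\lambda'(\tau)|/2$, with $|\lambda'(\tau)|\asymp\tau^{q-1}$. So the branch takes the value $i\operatorname{Im}\lambda(\tau)$ within distance $O(\tau^{p-q+1})$ of $\tau$. In this case $|\operatorname{Im}(\lambda(\tau)-\lambda(0))|\asymp\tau^q$.

In both cases, $h(\omega,\cdot)$ has a zero with $|\operatorname{Im}\zeta|\le t/2$ for all $\omega$ in an interval of length $\gtrsim t^{q/(p-q+1)}$. Hence $\mathcal V(t)\gtrsim t^\alpha$, and (11) proves (c). Part (b) with $B_1=I$, combined with (11), gives $\mathcal V(t)\lesssim t^\alpha$. This proves (d). ∎
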